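# The price of a convex penalty in the Gaussian graphical model

Claude

*Autonomous unpublished manuscript*

## Summary

We study how well a sparse, possibly ill-conditioned concentration matrix can be estimated by adding a convex penalty to the Gaussian loglikelihood. Suppose there are $p$ variables, $n\gtrsim\log^2p$ observations and at most $s\ge p$ edges, and that the condition number is at most $\kappa$, where $\kappa\ge n^4$. For every convex penalty fixed in advance and every rule for choosing its tuning parameter, the worst-case Kullback–Leibler loss is at least of order

$$\rho=\min\{p,\ ps^{1/2}/n,\ (ps\log\kappa/n)^{1/2}\}.$$

This already holds for graphs that are disjoint unions of cliques. It persists when the data are scaled by the sample variances or, for $n\ge2p$, by the sample concentrations. When $n\le p\log p$ and $\rho\log p$ is a small fraction of $p$, we construct a convex penalty that attains the bound over decomposable graphs, up to a factor $\log p$. On unions of cliques, model selection followed by maximum likelihood has loss of order at most $s\log p\log\kappa/n$. Thus, up to logarithms, for $n\le p$ and $\kappa$ polynomial in $p$, convexity of the penalty replaces a loss per variable of $s/(pn)$ by its square root.

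*Some key words:* Convex envelope; Covariance selection; Decomposable graph; Graphical lasso; Kullback–Leibler loss; Lower bound; Penalized likelihood.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from $\mathcal N_p(0,\Sigma)$, and write $S=n^{-1}\sum_iX_iX_i'$. The graph of the model joins two variables when the corresponding entry of the concentration matrix $\Sigma^{-1}$ is nonzero. We measure the accuracy of a positive definite estimator $\hat C$ of $\Sigma^{-1}$ by the Kullback–Leibler loss

$$\mathrm{KL}(\hat C)=\operatorname{tr}(\hat C\Sigma)-\log|\hat C\Sigma|-p .$$

The classical procedure selects a graph and then maximizes the likelihood on it. Yuan & Lin (2007) replaced the two steps by a single one, maximization of the loglikelihood with an $\ell_1$ penalty. Their estimator is now called the graphical lasso (Friedman et al., 2008), and many other convex penalties have followed it. This raises a basic question. If the convex penalty is chosen as well as possible, is one step as accurate as two?

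When the eigenvalues of $\Sigma$ are bounded away from zero and infinity, the graphical lasso attains the rate $(p+s)\log p/n$ on graphs with $s$ edges, provided this quantity tends to zero (Rothman et al., 2008). However, bounded eigenvalues exclude nearly collinear variables, and they are not needed for learning the graph (Misra et al., 2020). Without them, particular convex methods can perform poorly (Heinävaara et al., 2016; Kelner et al., 2020). Soloff et al. (2020) obtained a slow rate, free of eigenvalue conditions, for the sign-constrained maximum likelihood estimator. These results leave open whether some other convex penalty would do better. In regression, lower bounds are known for coordinate-separable penalties (Zhang et al., 2017) and for preconditioned $\ell_1$ penalties (Kelner et al., 2021). Broad classes of convex penalties have been treated under proportional asymptotics (Celentano & Montanari, 2022; Tan et al., 2026). To our knowledge, no lower bound covering all convex penalties has been available for the graphical model.

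In this paper we answer the question in the negative. Once the condition number may be polynomially large, every convex penalty loses a polynomial factor on some sparse graph. The penalty need not be separable, symmetric, homogeneous or computable, and its tuning parameter may be chosen by an oracle. We also construct a penalty that attains the lower bound up to a factor $\log p$, for decomposable graphs and a range of sample sizes. For unions of cliques with $p$ edges, and apart from logarithms, the best convex penalty needs $p^{3/2}$ observations to make the loss bounded, whereas model selection needs only $p$.

The lower bound uses very strong signals to constrain the penalty, as does the large signal bias of Bellec (2018). The mechanism is different here. A convex penalty that permits a strong dependence in any one of many places must incur an error in most of those places, although the variables there are independent.

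Throughout, $c$ and $K$ denote positive absolute constants, small and large respectively, whose values may change between occurrences. The symbols $O(\cdot)$ and $\lesssim$ hide only absolute constants. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\Pi_V$ for the orthogonal projection on to a subspace $V$.

## 2. Methodology

### 2·1. Convex-penalty estimators

The data are first multiplied by a diagonal matrix $\Lambda$. We consider no scaling and the two scalings suggested by Yuan & Lin (2007):

$$\text{(i) }\Lambda_{ii}=1,\qquad\text{(ii) }\Lambda_{ii}=S_{ii}^{-1/2},\qquad\text{(iii) }\Lambda_{ii}=\{(S^{-1})_{ii}\}^{1/2}.$$

Let $P$ be a convex function from the positive definite matrices to $(-\infty,\infty]$. It may depend on $n$, $p$ and the class of models, but not on the data. A *convex-penalty estimator* is $\hat C=\Lambda\tilde C\Lambda$, where $\tilde C$ is the positive definite minimizer of

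$$-\log|C|+\operatorname{tr}(C\Lambda S\Lambda)\qquad\text{subject to}\qquad P(C)\le t. \tag{1}$$

The tuning parameter $t\in(-\infty,\infty]$ may be any measurable function of the data, and may also depend on the true $\Sigma$. If there is no minimizer, the loss is taken to be infinite. For any $\tau\ge0$, a minimizer of

$$-\log|C|+\operatorname{tr}(C\Lambda S\Lambda)+\tau P(C) \tag{2}$$

solves (1) with $t=P(\tilde C)$. The definition therefore covers (2) with $\tau$ chosen by BIC, by crossvalidation or in any other way.

### 2·2. Envelope-type estimator

Let $\mathcal G$ be a family of directed acyclic graphs on the $p$ variables, in which every vertex $v$ has a set $\mathrm{pa}(v)$ of fewer than $k$ parents. Let $T$ be a symmetric matrix whose principal submatrices of order $k$ are positive definite. Write $T_{v|B}=T_{vv}-T_{vB}T_{BB}^{-1}T_{Bv}$, and define

$$h(T)=\min_{G\in\mathcal G}\sum_{v=1}^p\log T_{v|\mathrm{pa}(v)},\qquad P_{\mathcal G}(C)=\sup_T\{h(T)+p-\operatorname{tr}(TC)\}. \tag{3}$$

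The function $P_{\mathcal G}$ is convex and lower semicontinuous. Since $P_{\mathcal G}(\Lambda C\Lambda)=P_{\mathcal G}(C)-2\log|\Lambda|$, the estimator obtained from (2) with this penalty is the same under every scaling.

The concentration matrix of a model in $\mathcal G$ has the form $C=\sum_vc_vb_vb_v'$, where $c_v>0$, and $b_v$ is supported on $\{v\}\cup\mathrm{pa}(v)$ with $v$th entry one. For such a matrix, $\log|C|=\sum_v\log c_v$ and $c_vb_v'Tb_v\ge1+\log c_v+\log T_{v|\mathrm{pa}(v)}$. Hence

$$P_{\mathcal G}(C)\le-\log|C|\quad\text{for the models in }\mathcal G. \tag{4}$$

We use two families. The family $\mathcal G_1(k)$ contains all graphs as above with at most $s$ arcs. The family $\mathcal G_2(k)$ corresponds to partitions $\pi$ of the variables into complete blocks of size at most $k$, with at most $s$ edges in total. For this family, $h(T)=\min_\pi\sum_{B\in\pi}\log|T_{BB}|$.

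### 2·3. Illustration

Convexity enters the lower bound only through the following inequality.

**Lemma 1.** *Let $\hat C$ be defined by (1), and let $H=\Lambda C_0\Lambda$, where $C_0$ is positive definite and $P(C_0)\le t$. Then*

$$\operatorname{tr}\{(\hat C^{-1}-S)H\}\le p .$$

To see informally what this implies, take $\Lambda=I$ and divide the variables into $p/k$ blocks of size $k$. Suppose that the constraint set contains $I+\theta vv'$ for every unit vector $v$ supported on a single block, where $\theta$ is very large. Each of these matrices has fewer than $k^2$ edges. Dividing by $\theta$ in Lemma 1 gives, approximately, $v'\hat C^{-1}v\le v'Sv$ for all such $v$.

In a block of independent standard normal variables, a fixed proportion of the eigenvalues of $S$ fall below one by about $(k/n)^{1/2}$. The estimate inherits this error, at a cost of order $k^2/n$. Although at most one block contains edges, the cost is paid in nearly all $p/k$ blocks. With $k^2=s$, the total is of order $ps^{1/2}/n$.

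An accurate method need only contain rough approximations to these matrices in its constraint set, and that set depends on the data. The proof in the Appendix deals with both points.

## 3. Nonasymptotic theory

Let $\mathcal C(s,\kappa)$ be the set of models with condition number at most $\kappa$ whose graph is contained in a disjoint union of cliques with at most $s$ edges. Define $\mathcal D(s,\kappa)$ in the same way with decomposable graphs, so that $\mathcal C(s,\kappa)\subset\mathcal D(s,\kappa)$. We assume that

$$p\ge K,\qquad n\ge K\log^2p,\qquad p\le s\le p(p-1)/2,\qquad n^4\le\kappa\le\infty, \tag{5}$$

and we put

$$\rho=\min\left\{p,\ \frac{ps^{1/2}}{n},\ \Big(\frac{ps\log\kappa}{n}\Big)^{1/2}\right\}.$$

**Theorem 1.** *Assume (5). Let $\hat C$ be any convex-penalty estimator with scaling (i) or (ii), or with scaling (iii) and $n\ge2p$. Then there is a model in $\mathcal C(s,\kappa)$ under which*

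$$\mathrm{pr}\{\mathrm{KL}(\hat C)\ge c\rho\}\ge1/2 .$$

The bound applies to every larger class, in particular to all models with at most $s$ edges and condition number at most $\kappa$. The next theorem shows that it is nearly sharp.

**Theorem 2.** *Assume (5) and $\rho\log p\le cp$. Consider either of the following cases:*

*(a) the class is $\mathcal D(s,\kappa)$ and $n\le p\log p$;*

*(b) the class is $\mathcal C(s,\kappa)$ and $p\le n\le p^2s^{-1/2}\log p$.*

*There are a family $\mathcal G$ and a number $\tau$, depending only on $(n,p,s,\kappa)$, for which the estimator (2) with penalty $P_{\mathcal G}$ satisfies*

$$\mathrm{pr}\{\mathrm{KL}(\hat C)\le K\rho\log p\}\ge1-1/p$$

*under every model in the class.*

These rates are not intrinsic to the estimation problem. Let $\hat\pi$ minimize $\sum_{B\in\pi}\log|S_{BB}|$ over $\mathcal G_2(k)$, and let $\hat C_1$ be the maximum likelihood estimator on the selected graph. A related selection procedure was analysed in Hellinger loss by Devijver & Gallopin (2018). Also let $\hat C_2$ minimize

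$$-\log|C|+\operatorname{tr}(CS)+\tfrac12\{P_{\mathcal G_2(k)}(C)+\log|C|\}. \tag{6}$$

The objective in (6) is strictly convex although the penalty contains a concave term, as in the regression method of Zhang (2010).

**Theorem 3.** *Assume (5). There is a $k$, depending only on $(n,p)$, such that under every model in $\mathcal C(s,\kappa)$, with probability at least $1-1/p$,*

$$\max\{\mathrm{KL}(\hat C_1),\mathrm{KL}(\hat C_2)\}\le\frac{Ks\log p\,\log\kappa}{n}.$$

*If $n\ge Ks^{1/2}\log p$, the factor $\log\kappa$ can be omitted.*

Table 1 compares the bounds when the number of edges equals the number of variables.

**Table 1.** *Worst-case loss over $\mathcal C(p,\kappa)$. Powers of $\log p$ are omitted, both in the rates and in the ranges of $n$*

| Condition number | Sample size | Best convex penalty | Upper bound for $\hat C_1$, $\hat C_2$ |
|---|---|---|---|
| $\kappa=p^6$ | $1\ll n\le p$ | $p/n^{1/2}$ | $p/n$ |
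| $\kappa=p^6$ | $p\le n\le p^{3/2}$ | $p^{3/2}/n$ | $p/n$ |
| $\kappa=\infty$ | $p^{1/2}\ll n\le p^{3/2}$ | $p^{3/2}/n$ | $p/n$ |

## 4. Scope of the results

Theorem 1 concerns the penalized likelihood estimate itself. It does not apply after refitting or after multiplying the estimate by a correction factor. Nor does it apply to a penalty whose shape depends on the data, such as the garrote-type penalty of Yuan & Lin (2007). The estimator (6) shows that the obstacle is convexity of the penalty, rather than convexity of the optimization problem.

The penalties in (3) establish what is statistically attainable. We do not claim that they can be evaluated in polynomial time or that they produce sparse estimates. We have not determined whether $\rho$ is attainable for nondecomposable graphs, or for sample sizes beyond those in Theorem 2. The models used in Theorem 1 have bounded average degree when $s=p$, but their maximum degree grows. The corresponding question for bounded maximum degree is not settled here.

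## Appendix

### Proofs

Put $\phi(x)=x-1-\log x$. Then $\mathrm{KL}(\hat C)$ is the sum of $\phi$ over the eigenvalues of $\Sigma^{1/2}\hat C\Sigma^{1/2}$. Since $\sup_x\{a(x-1)-\phi(x)/2\}=-a-\frac12\log(1-2a)$,

$$a|x-1|\le\phi(x)/2+2a^2\qquad(x>0,\ 0\le a\le1/4). \tag{A1}$$

We shall repeatedly use the following bound (Davidson & Szarek, 2001). With probability at least $1-2e^{-x^2/2}$, all singular values of an $n\times j$ standard normal matrix, $j\le n$, are within $j^{1/2}+x$ of $n^{1/2}$.

*Proof of Lemma 1.* The segment from $\tilde C$ to $C_0$ is feasible in (1), so $\operatorname{tr}\{(\Lambda S\Lambda-\tilde C^{-1})(C_0-\tilde C)\}\ge0$. Equivalently, $\operatorname{tr}\{(\hat C^{-1}-S)H\}\le p-\operatorname{tr}(S\hat C)$, and the last trace is nonnegative. □

Three further lemmas are needed for Theorem 1.

**Lemma A1.** *Suppose that $\mathrm{KL}(\hat C)\le R$. Let $x_1,\dots,x_q$ be the eigenvalues of the compression of $M=\Sigma^{1/2}\hat C\Sigma^{1/2}$ to a $q$-dimensional subspace $E$. Then $\sum_i\phi(x_i)\le R$, and*

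$$q\exp(-1-R/q)\le\operatorname{tr}(\Pi_EM)\le2q+2R .$$

*Proof.* By Fischer's determinant inequality, deleting the blocks of $M$ between $E$ and $E^\perp$ does not increase $\operatorname{tr}M-\log|M|$. As $\phi\ge0$, the first claim follows. Jensen's inequality then gives $\phi(\bar x)\le R/q$ for the mean $\bar x$ of the $x_i$. Now use $\phi(x)\ge-1-\log x$ and $\phi(x)\ge x/2-1$. □

Call a subspace $V\subset\mathbb R^k$ *flat* if all diagonal entries of $\Pi_V$ are at most $1/8$. The next construction is due to Saunderson et al. (2012).

**Lemma A2.** *For flat $V$ and $\theta\ge1$, there is a correlation matrix that equals $\theta^{-1}I$ on $V$ and has eigenvalues in $[3/4,2]$ on $V^\perp$.*

*Proof.* Write $\Pi=\Pi_V$. Since $\sum_{j\ne i}\Pi_{ij}^2\le1/8$, the map

$$a_i\mapsto\Big(1-\sum_{j\ne i}\Pi_{ij}^2a_j\Big)\Big/(1-\Pi_{ii})^2$$

sends $[3/4,2]^k$ into itself. It therefore has a fixed point $a$, and $Q=(I-\Pi)\operatorname{diag}(a)(I-\Pi)$ has unit diagonal. Take $(1-\theta^{-1})Q+\theta^{-1}I$. □

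The third lemma is a blockwise application of the barrier method of Batson et al. (2012).

**Lemma A3.** *Let $0\preceq F\preceq I$ and $u>0$, and let $U_1,\dots,U_N$ be mutually orthogonal subspaces of dimension $2d$. Suppose that $\operatorname{tr}F\le uNd/32$, and that either $m=1$ or $m\le\min(u,1)N/32$. Then there are $m$ distinct indices $b$, and $d$-dimensional subspaces $V_b\subset U_b$, such that $x'Fx\le u\|x\|^2$ for all $x\in\bigoplus_bV_b$.*

*Proof.* A nonnegative quadratic form with trace $a$ on a space of dimension $2d$ is at most $(a/d)\|x\|^2$ on some subspace of dimension $d$. This settles the case $m=1$.

Otherwise we choose the subspaces successively. Let $\Pi_j$ project on to the sum of the first $j$ of them, and put

$$B_j=F^{1/2}\Pi_jF^{1/2},\qquad u_j=u/2+16j/N,\qquad\Phi_j=\operatorname{tr}\{F(u_jI-B_j)^{-1}\}.$$

We maintain $B_j\prec u_jI$ and $\Phi_j\le Nd/16$, both of which hold for $j=0$. With $G=(u_{j+1}I-B_j)^{-1}$, the resolvent identity gives

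$$\operatorname{tr}(FG)+(16/N)\operatorname{tr}(FG^2)\le\Phi_j .$$

Since $\operatorname{tr}(FGFG)\le\operatorname{tr}(FG^2)$, Markov's inequality shows that all but at most $N/4$ indices satisfy both

$$\operatorname{tr}(\Pi_{U_b}F^{1/2}GF^{1/2})\le d/2,\qquad\operatorname{tr}(\Pi_{U_b}F^{1/2}GFGF^{1/2})\le(8/N)\operatorname{tr}(FG^2).$$

Choose such an index that has not yet been used. Choose a $d$-dimensional $V_b\subset U_b$ on which the form $F^{1/2}GF^{1/2}$ is at most $\|x\|^2/2$. Let $Y$ be $F^{1/2}$ times an orthonormal basis of $V_b$, so that $B_{j+1}=B_j+YY'$ and $Y'GY\preceq I/2$. Then $B_{j+1}\prec u_{j+1}I$, and Woodbury's formula gives

$$\Phi_{j+1}=\operatorname{tr}(FG)+\operatorname{tr}\{(I-Y'GY)^{-1}Y'GFGY\}\le\Phi_j .$$

Finally, $\|\Pi_mF\Pi_m\|=\|B_m\|\le u_m\le u$. □

*Proof of Theorem 1.* We may assume that $\kappa$ is finite, because $\rho$ is constant for large $\kappa$. Let $c_1\le2^{-24}$ be a small absolute constant, to be fixed in Step 4, and let $k$ be the largest multiple of 64 not exceeding $c_1n\rho/p$. Define

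$$d=\frac k{64},\quad\varepsilon=\Big(\frac kn\Big)^{1/2},\quad\eta=\Big(\frac{\log p}n\Big)^{1/2},\quad m=\Big\lceil\frac p{n\log\kappa}\Big\rceil,\quad R=2^{-35}p\varepsilon^2 .$$

Note that

$$n\rho/p=\min\{n,\ s^{1/2},\ (sn\log\kappa/p)^{1/2}\}\ge\min(n,p)^{1/2}.$$

By increasing the constant in (5), we can therefore make $k$ and $\varepsilon/\eta$ as large as we wish. Moreover, $R\ge c\rho$, $\varepsilon\le2^{-12}$ and $mk^2\le2c_1^2s$. If $m>1$, then

$$m\le2p/n\le2^{-11}\varepsilon p/k. \tag{A2}$$

Suppose, for a contradiction, that $\mathrm{pr}\{\mathrm{KL}(\hat C)\le R\}\ge1/2$ throughout $\mathcal C(s,\kappa)$. Steps 1–5 treat scalings (i) and (ii), and Step 6 treats scaling (iii).

*Step 1: the models.* Divide the variables into $\lfloor p/k\rfloor$ blocks of size $k$ and one remainder block. Fix a finite set of flat $d$-dimensional subspaces of $\mathbb R^k$ that is $\eta$-dense among all such subspaces, in the operator norm distance between projections.

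A model is specified by choosing $m$ blocks of size $k$, called active, and a subspace from the finite set in each of them. Let $V$ be the sum of these subspaces. The covariance matrix $\Sigma_V$ is block diagonal. Its active blocks are given by Lemma A2 with $\theta=\kappa/2$, and its other blocks are identity matrices. These finitely many models belong to $\mathcal C(s,\kappa)$ and have unit variances.

*Step 2: removal of the tuning rule.* Let $\mathcal A_V$ be the event, under model $V$, that $\mathrm{KL}(\hat C)\le R$ and $\|\Lambda-I\|\le K\eta$. It has probability at least $0.49$. Let $t_V$ be a median of $t$ conditional on $\mathcal A_V$. For each $V$, fix one dataset in $\mathcal A_V$ for which $t\le t_V$. Denote the resulting estimate and scaling matrix by $C_V$ and $\Lambda_V$. These matrices are nonrandom.

Let $V_0$ maximize $t_V$. From now on, the data are drawn from model $V_0$. The event $\mathcal A=\mathcal A_{V_0}\cap\{t\ge t_{V_0}\}$ has probability at least $0.24$. On this event, $P(\Lambda_V^{-1}C_V\Lambda_V^{-1})\le t$ for every $V$. Lemma 1 therefore gives

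$$\operatorname{tr}\{(\hat C^{-1}-S)H_V\}\le p,\qquad H_V=\Gamma_VC_V\Gamma_V,\qquad\Gamma_V=\Lambda\Lambda_V^{-1}. \tag{A3}$$

*Step 3: the shape of $H_V$.* The dimension $q=md$ of $V$ satisfies $q\log\kappa\ge p\varepsilon^2/64$, so that $R/q\le(\log\kappa)/4$. Apply Lemma A1 to $V$ and to $V^\perp$, both of which are invariant under $\Sigma_V$. Using $\kappa\ge n^4$, we obtain

$$\operatorname{tr}(\Pi_VC_V)\ge q\kappa^{3/4}/6\ge6pn,\qquad\operatorname{tr}\{(I-\Pi_V)C_V\}\le\tfrac43(2p+2R)\le6p. \tag{A4}$$

Put $D_V=H_V/\operatorname{tr}H_V$, and suppose that $\|\Lambda-I\|\le K\eta$. Multiplication by $\Gamma_V$ then changes $C_V^{1/2}$ by a relative amount $O(\eta)$ in Frobenius norm. Hence

$$p/\operatorname{tr}H_V=O(\eta^2),\qquad\|(I-\Pi_V)D_V^{1/2}\|_F=O(\eta). \tag{A5}$$

Now let $V^*$ be a sum of arbitrary flat $d$-dimensional subspaces in $m$ blocks, and let $V$ be its approximation from Step 1. The second part of (A5) also holds with $\Pi_{V^*}$ in place of $\Pi_V$. If $Y$ is symmetric, with $\|Y\|\le10$ and $x'Yx\ge\varepsilon\|x\|^2/2$ on $V^*$, it follows that

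$$\operatorname{tr}(YD_V)\ge\varepsilon/2-O(\eta)\ge\varepsilon/3. \tag{A6}$$

*Step 4: directions of small sample variance.* Let $A$ be the set of variables in the blocks of size $k$ that are not active in $V_0$. They are standard normal, and are independent of one another and of the remaining variables. Let $\hat F$ be the positive part of $I-(\hat C_{AA})^{-1}$, extended by zeros. The block inverse formula shows that $\hat C^{-1}$ dominates $(\hat C_{AA})^{-1}$, extended by zeros. Thus

$$\hat C^{-1}\succeq\Pi_A-\hat F. \tag{A7}$$

For $x\ge1$ we have $(1-1/x)^2\le2\phi(x)$, so Lemma A1 gives $\|\hat F\|_F^2\le2R$ on $\mathcal A$. On that event, $\hat F$ therefore belongs to the compact convex set

$$\mathcal F=\{F:\ 0\preceq F\preceq I,\ \operatorname{tr}F\le2^{-17}\varepsilon p\}.$$

Let $S^\circ$ be the block-diagonal part of $S$. For each block $b$ in $A$, let $U_b$ be spanned by the eigenvectors of $S_{bb}$ belonging to its $2d=k/32$ smallest eigenvalues. Call the block *good* if these eigenvalues are at most $1-\varepsilon$ and $U_b$ is flat.

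As $k\to\infty$ and $k/n\to0$, the empirical spectral distribution of $(S_{bb}-I)/\varepsilon$ converges to the semicircle law on $[-2,2]$ (Bai & Yin, 1988). This law puts mass greater than $1/32$ below $-1$. Also, $U_b$ is uniformly distributed, so each diagonal entry of $\Pi_{U_b}$ is a beta variable with mean $1/32$. It exceeds $1/8$ with probability exponentially small in $k$. We can thus fix $c_1$ so that, for large $k$, each block is good with probability at least $0.99$.

By Markov's inequality and the singular value bound, the following event $\mathcal B$ has probability at least $0.95$: there are at least $p/(32k)$ good blocks, $\|S^\circ\|\le8$, and $\|\Lambda-I\|\le K\eta$.

On $\mathcal B$, take any $F\in\mathcal F$. In view of (A2), Lemma A3 applies to the good blocks with $u=\varepsilon/2$. It yields a sum $V^*$ of $m$ flat subspaces on which

$$x'(\Pi_A-F-S^\circ)x\ge\varepsilon\|x\|^2/2. \tag{A8}$$

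By (A6), for every $F\in\mathcal F$ there is a $V$ such that $\operatorname{tr}\{(\Pi_A-F-S^\circ)D_V\}\ge\varepsilon/3$.

*Step 5: the noise between blocks.* By the minimax theorem, on $\mathcal B$ there is a single convex combination $\bar D$ of the $D_V$ such that

$$\operatorname{tr}\{(\Pi_A-F-S^\circ)\bar D\}\ge\varepsilon/3\qquad\text{for all }F\in\mathcal F. \tag{A9}$$

The event $\mathcal B$ and the matrices $D_V$ are functions of $S^\circ$. Choosing the weight vector of least Euclidean norm makes $\bar D$ a measurable function of $S^\circ$ alone. On $\mathcal A\cap\mathcal B$, take $F=\hat F$ in (A9), and combine it with (A3), (A5) and (A7). This gives

$$\operatorname{tr}\{(S-S^\circ)\bar D\}\ge\varepsilon/3-O(\eta^2)\ge\varepsilon/4. \tag{A10}$$

Conditional on $S^\circ$, the data matrix of block $b$ is $n^{1/2}O_bS_{bb}^{1/2}$, where the $O_b$ are independent, uniformly distributed matrices with orthonormal columns. The left-hand side of (A10) equals

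$$2\sum_{a<b}\operatorname{tr}\big(O_a'O_b\,S_{bb}^{1/2}\bar D_{ba}S_{aa}^{1/2}\big).$$

The summands are conditionally uncorrelated, with mean zero and variance $\|S_{bb}^{1/2}\bar D_{ba}S_{aa}^{1/2}\|_F^2/n$. As $\|\bar D\|_F\le1$, the conditional second moment of the whole expression is at most $128/n$ on $\mathcal B$. Chebyshev's inequality yields $\mathrm{pr}(\mathcal A\cap\mathcal B)\le2048/k$. For large $k$, this contradicts $\mathrm{pr}(\mathcal A\cap\mathcal B)\ge0.19$.

*Step 6: scaling (iii).* Now $n\ge2p$, so $m=1$ and $R\le d$. Let $Y$ follow one of the models of Step 1 in dimension $\lfloor p/2\rfloor$, with $\theta=n^2$. Let $Z$ be an independent standard normal vector of the same dimension. With $g=n^{3/2}$, take as the observed variables

$$X^{(i+)}=(gY_i+Z_i)/2,\qquad X^{(i-)}=(gY_i-Z_i)/2 .$$

If $p$ is odd, append one independent standard normal variable. The graph is contained in a disjoint union of pairs and one clique of size $2k$. The condition number is at most $2g^2\le\kappa$. These models therefore lie in $\mathcal C(s,\kappa)$.

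Let $\Omega$ be the inverse sample covariance matrix in the coordinates $(Y,Z)$. Let $\omega_i$ be the $i$th diagonal entry of the concentration matrix of $Y$. Then $\omega_i=1$ outside the active block, and $\omega_i\le\theta$ inside it.

Consider the $2\times2$ block of $\Omega$ belonging to $(Y_i,Z_i)$. Its inverse is $n^{-1}$ times a Wishart matrix with $n-p+2$ degrees of freedom and scale matrix $\operatorname{diag}(1/\omega_i,1)$ (Muirhead, 1982, §3.2). Put $w=n/(n-p+2)$. With probability at least $0.99$, simultaneously for all $i$,

$$\Omega_{Z_iZ_i}=w\{1+O(\eta)\},\qquad\Omega_{Y_iZ_i}=O(\eta\omega_i^{1/2}),\qquad\Omega_{Y_iY_i}=O(\omega_i).$$

The first relation also holds for the appended variable. The scaling factors of a pair satisfy

$$\lambda_{i\pm}^2=\Omega_{Z_iZ_i}\pm2\Omega_{Y_iZ_i}/g+\Omega_{Y_iY_i}/g^2 .$$

Hence all scaling factors are $w^{1/2}\{1+O(\eta)\}$, and $\lambda_{i+}-\lambda_{i-}=O(\eta\omega_i^{1/2}/g)$. Using these bounds in place of $\|\Lambda-I\|\le K\eta$ in Step 2, we again obtain (A3).

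Express all matrices in the coordinates $(Y,Z)$. This changes neither the loss nor the trace in (A3). If $\Gamma_V$ multiplies $X^{(i\pm)}$ by $\alpha_i\pm\beta_i$, then it maps $(Y_i,Z_i)$ to

$$(\alpha_iY_i+\beta_iZ_i/g,\ \ g\beta_iY_i+\alpha_iZ_i).$$

Thus $H_V=L'C_VL$ with $L=I+L_1+L_2$, where $\|L_1\|=O(\eta)$ and $\|L_2\|=O(\eta\theta^{1/2})$. The range of $L_2$ lies in the span $E$ of the $Z$-coordinates belonging to the active blocks of $V$ and $V_0$. Since $\dim E\le2k$, Lemma A1 gives

$$\operatorname{tr}(\Pi_VC_V)\ge\theta d/e^2\ge6pn,\qquad\operatorname{tr}\{(I-\Pi_V)C_V\}\le6p,\qquad\operatorname{tr}(\Pi_EC_V)\le5k .$$

Consequently,

$$\|(L-I)'C_V^{1/2}\|_F\lesssim\eta\|C_V^{1/2}\|_F+\eta(\theta k)^{1/2}\lesssim\eta\|C_V^{1/2}\|_F ,$$

so (A5) and (A6) continue to hold.

Apply Step 4 to the inactive blocks of $Y$. As $n\ge2p$, we may include the condition $\|S\|\le8$ in the event $\mathcal B$. On $\mathcal A\cap\mathcal B$, which has positive probability, take $F=\hat F$ in (A8). The subspace $V^*$ lies in a single block, so $S^\circ$ may be replaced there by $S$. By (A6) and (A7), some $V$ satisfies $\operatorname{tr}\{(\hat C^{-1}-S)D_V\}\ge\varepsilon/3$. This contradicts (A3) and (A5). □

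We turn to the upper bounds. For a set $B$ of variables, write

$$W_B=\Sigma_{BB}^{-1/2}(S_{BB}-\Sigma_{BB})\Sigma_{BB}^{-1/2},\qquad\delta_j=12(j\log p/n)^{1/2}.$$

Let $\mathcal E_k$ be the event that $\|W_B\|\le\delta_{|B|}$ whenever $|B|\le k$. If $\delta_k\le1/4$, the singular value bound with $x^2=8j\log p$ and a union bound give $\mathrm{pr}(\mathcal E_k)\ge1-1/p$. For $4\delta_k\le\tau\le1$, put

$$T^\tau=\Sigma+(S-\Sigma)/\tau .$$

On $\mathcal E_k$, this matrix is admissible in (3). Finally, for a partition $\pi$, put $J(\pi)=\sum_{B\in\pi}\log|\Sigma_{BB}|-\log|\Sigma|\ge0$.

**Lemma A4.** *Consider a model in $\mathcal C(s,\kappa)$. Let $\nu$ be the number of variables in its cliques of size greater than $k$. Let $\xi=\sum_A\operatorname{tr}W_A$, where the sum is over its other cliques, including singletons. On $\mathcal E_k$, for $4\delta_k\le\tau\le1$ and every $\pi\in\mathcal G_2(k)$,*

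$$\sum_{B\in\pi}\log|T^\tau_{BB}|\ge\log|\Sigma|+\frac\xi\tau+\frac{J(\pi)}2-\nu-\frac{Ks\log p}{n\tau^2}.$$

*Proof.* We have $\sum_B|B|^2\le3s$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/4$. The left-hand side is therefore at least

$$\log|\Sigma|+J(\pi)+\tau^{-1}\sum_B\operatorname{tr}W_B-Ks\log p/(n\tau^2).$$

Because $\Sigma$ is block diagonal, $\operatorname{tr}W_B=\sum_A\operatorname{tr}W_{A\cap B}$, where $A$ runs over all the true cliques. The large cliques contribute at least $-\nu$ to the term $\tau^{-1}\sum_B\operatorname{tr}W_B$.

For a clique $A$ of size at most $k$, let

$$M_A=\Sigma_{AA}^{1/2}\Big\{\bigoplus_B(\Sigma_{A\cap B,A\cap B})^{-1}\Big\}\Sigma_{AA}^{1/2}.$$

Its trace is $|A|$, so its eigenvalues satisfy $\sum_i\phi(x_i)=-\log|M_A|$. By (A1),

$$\tau^{-1}\Big|\sum_B\operatorname{tr}W_{A\cap B}-\operatorname{tr}W_A\Big|=\tau^{-1}\big|\operatorname{tr}\{W_A(M_A-I)\}\big|\le-\tfrac12\log|M_A|+2|A|\delta_{|A|}^2/\tau^2 .$$

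Sum over $A$, using $-\sum_A\log|M_A|\le J(\pi)$ and $\sum_A|A|^2\le3s$. □

*Proof of Theorem 2.* We may take $\Lambda=I$. Put $k_0=\lceil(2s)^{1/2}\rceil$. A graph with at most $s$ edges has no clique of size greater than $k_0$. In case (a), use $\mathcal G_1(k)$ with

$$k=\min\big(k_0,\ \lceil\{sn\log\kappa/(p\log p)\}^{1/2}\rceil\big).$$

In case (b), use $\mathcal G_2(k)$ with $k=k_0$. In both cases, set $\tau=4\delta_k$. Since $k\lesssim n\rho/p$, we have $p\tau^2\lesssim\rho\log p$, and the hypothesis ensures that $\tau\le1/4$.

Work on $\mathcal E_k$, and denote the objective (2) by $Q(C)$. Taking $T=T^\tau$ in (3) cancels the term involving $S$. By (A1),

$$\begin{aligned}Q(C)&\ge-\log|C|+(1-\tau)\operatorname{tr}(\Sigma C)+\tau p+\tau h(T^\tau)\\&\ge\tfrac12\mathrm{KL}(C)-2p\tau^2+\log|\Sigma|+p+\tau h(T^\tau).\end{aligned} \tag{A11}$$

In particular, $Q$ has compact sublevel sets. It is strictly convex on its domain, so it has a unique minimizer.

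Consider case (a). By the Cauchy–Schwarz inequality, every graph in $\mathcal G_1(k)$ satisfies

$$\sum_v\delta_{|\mathrm{pa}(v)|+1}\le\Delta=12\{p(p+s)\log p/n\}^{1/2}.$$

Monotonicity of Schur complements gives $T^\tau_{v|B}\ge(1-\delta_{|B|+1}/\tau)\Sigma_{v|B}$ for $|B|<k$. Also, $\sum_v\log\Sigma_{v|\mathrm{pa}(v)}\ge\log|\Sigma|$ for every directed acyclic graph. Hence

$$\tau h(T^\tau)\ge\tau\log|\Sigma|-2\Delta .$$

The true decomposable graph has a Markov equivalent acyclic orientation in which each vertex forms a clique with its parents (Lauritzen, 1996). Delete all arcs into vertices that have at least $k$ parents. There are at most $s/k$ such vertices, and none if $k=k_0$. At each of them the conditional variance increases by a factor of at most $\kappa$. The resulting graph therefore satisfies

$$a=\sum_v\log\Sigma_{v|\mathrm{pa}(v)}-\log|\Sigma|\le(s/k)\log\kappa\le pk\log p/n$$

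if $k<k_0$, while $a=0$ if $k=k_0$.

Let $C^*$ be the concentration matrix formed from the population regressions on this graph. Then $-\log|C^*|=\log|\Sigma|+a$ and $\operatorname{tr}(SC^*)\le p+\Delta$. By (4),

$$Q(C^*)\le(1+\tau)(\log|\Sigma|+a)+p+\Delta .$$

Comparison with (A11) gives $\mathrm{KL}(\hat C)\le4p\tau^2+6\Delta+4a$. Since $\Delta\lesssim\rho\log p$ when $n\le p\log p$, case (a) follows.

In case (b), we have $\nu=0$, and (4) gives $Q(\Sigma^{-1})\le(1+\tau)\log|\Sigma|+p+\xi$. Lemma A4 and (A11) now yield

$$\mathrm{KL}(\hat C)\le4p\tau^2+Ks\log p/(n\tau).$$

The second term is $O(p\tau^2)$ when $n\le p^2s^{-1/2}\log p$. □

*Proof of Theorem 3.* Let $k$ be the largest integer not exceeding $p$ for which $\delta_k\le1/8$, and work on $\mathcal E_k$. In the notation of Lemma A4, $\nu\le2s/k$, and $\nu=0$ if $k=p$. Thus $\nu\lesssim s\log p/n$. Moreover, $\nu=0$ if $n\ge Ks^{1/2}\log p$.

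Form $\pi^*$ by splitting the true cliques of size greater than $k$ into singletons. Then $J(\pi^*)\le\nu\log\kappa$, and $J(\pi^*)=0$ if $\nu=0$. The matrix $C^*=\bigoplus_{B\in\pi^*}\Sigma_{BB}^{-1}$ satisfies

$$-\log|C^*|+\operatorname{tr}(SC^*)\le\log|\Sigma|+J(\pi^*)+p+\xi+\nu. \tag{A12}$$

The left-hand side is at least $p+\sum_{B\in\hat\pi}\log|S_{BB}|$. Lemma A4 with $\tau=1$ therefore gives

$$J(\hat\pi)\le2J(\pi^*)+4\nu+Ks\log p/n .$$

Furthermore,

$$\mathrm{KL}(\hat C_1)=J(\hat\pi)+\sum_{B\in\hat\pi}\big[\operatorname{tr}\{(I+W_B)^{-1}\}+\log|I+W_B|-|B|\big]\le J(\hat\pi)+Ks\log p/n .$$

For $\hat C_2$, substitute the matrix $T^\tau$ with $\tau=1/2$ in (3). By Lemma A4, the objective (6) at any $C$ is at least

$$\tfrac12\mathrm{KL}(C)+\log|\Sigma|+p+\xi-\nu-Ks\log p/n ,$$

so a minimizer exists. By (4), the objective at $C^*$ is at most the right-hand side of (A12). Hence $\mathrm{KL}(\hat C_2)\le2J(\pi^*)+4\nu+Ks\log p/n$. Both assertions of the theorem follow. □

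## References

Bai, Z. D. & Yin, Y. Q. (1988). Convergence to the semicircle law. *Ann. Prob.* **16**, 863–75.

Batson, J., Spielman, D. A. & Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**, 1704–21.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Celentano, M. & Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50**, 170–96.

Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 317–66. Amsterdam: North-Holland.

Devijver, E. & Gallopin, M. (2018). Block-diagonal covariance selection for high-dimensional Gaussian graphical models. *J. Am. Statist. Assoc.* **113**, 306–14.

Friedman, J., Hastie, T. & Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* **9**, 432–41.

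Heinävaara, O., Leppä-aho, J., Corander, J. & Honkela, A. (2016). On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. *BMC Bioinformatics* **17**, 448.

Kelner, J., Koehler, F., Meka, R. & Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *Adv. Neural Info. Proces. Syst.* **33**.

Kelner, J., Koehler, F., Meka, R. & Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford: Clarendon Press.

Misra, S., Vuffray, M. & Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. In *Proc. 33rd Conf. Learning Theory*.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. New York: Wiley.

Rothman, A. J., Bickel, P. J., Levina, E. & Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Statist.* **2**, 494–515.

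Saunderson, J., Chandrasekaran, V., Parrilo, P. A. & Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* **33**, 1395–416.

Soloff, J. A., Guntuboyina, A. & Jordan, M. I. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

Tan, B., Yang, A. & Rush, C. (2026). Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

Yuan, M. & Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika* **94**, 19–35.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894–942.

Zhang, Y., Wainwright, M. J. & Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* **11**, 752–99.
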